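\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Functional Sequential Treatment Allocation\\ with Unrecorded Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
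In sequential treatment allocation with a distributional target, policies that ignore covariates are known to have linear regret. We determine how far this impossibility extends to policies that may use a subject's covariates for the assignment but may not keep them. If only outcomes are kept, sublinear regret is attainable in a convex model exactly when the target is a monotone transformation of an expected utility. This rules out medians, trimmed means and Gini welfare. Keeping the treatments as well makes every Lipschitz target learnable, at a minimax rate in which the covariate dimension is doubled. If one of $m$ adaptively chosen labels is kept per subject, we find the minimax regret up to constants, for all $m$ and all horizons. In particular, no way of regrouping subjects attains the unrestricted rate with an order of magnitude fewer groups than the binned policy of Kock, Preinerstorfer and Veliyev, unless ties between treatments are rare.
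\end{abstract}

\noindent\textbf{Keywords}: Treatment Allocation, Contextual Bandit, Expected Utility, Data Retention, Minimax Lower Bound.

\section{Introduction}

In the nonparametric theory of bandits with covariates, developed by \cite{yz}, \cite{rz} and \cite{pr}, the covariates play two roles. They determine the treatment of the present subject, and they are stored so that later subjects can benefit from the outcome. \cite{kpv}, henceforth KPV, extend this theory from the conditional mean to any functional $\T$ of the conditional outcome distribution that is Lipschitz in the supremum metric. With $n$ subjects, $d$ covariates, H\"older exponent $\gamma$ and margin exponent $\alpha$, they show that the minimax expected regret is $n\rho_*^{1+\alpha}$ up to a logarithm, where
\[
\rho_*=n^{-\gamma/(2\gamma+d)}.
\]
They also show that a policy which ignores covariates has linear regret whenever the best treatment depends on them. Their definition of ``ignoring'' removes both roles at once.

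The two roles can be separated. An assignment rule may be evaluated by a caseworker, or on the subject's own device, while the agency that revises the rule is allowed to hold only outcomes, or outcomes and a coarse category. This article determines how far the impossibility result of KPV extends to such policies, and how much must be stored before their rate becomes attainable. Up to constants, the minimax expected regret is $n\rho^{1+\alpha}$ with $\rho$ as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Kept in addition to the outcome & $\rho$\\
\hline
nothing; $\T$ not of expected utility type & $1$\\
nothing; $\T$ of expected utility type & $n^{-\gamma/(2\gamma+2d)}$\\
the treatment and one of $q\ge1$ fixed cubes & $\max\{\rho_*,(nq)^{-\gamma/(2\gamma+2d)}\}$\\
one of $m\ge2$ freely chosen labels & $\max\{\rho_*,(nm)^{-\gamma/(2\gamma+2d)}\}$\\
the same, if the best treatment is unique & $\max\{\rho_*,(nm)^{-\gamma/(2\gamma+2d-\alpha\gamma)}\}$\\
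\hline
\end{tabular}
\end{center}

The first two rows separate the mean from most of the functionals that motivate KPV, although with complete records all of them have the same rate. The fourth row shows that the roughly $n^{d/(2\gamma+d)}$ bins of their policy are needed even if the groups may have any shape and may be redrawn for every subject. The last row shows that, without ties, one well-chosen bit is worth a polynomial number of fixed cubes.

The closest earlier work concerns the mean. \cite{hyf} show for linear contextual bandits that no information on the context has to be transmitted if its distribution is known. In the nonparametric problem, by contrast, this has a polynomial cost for the mean and can make other targets unlearnable. \cite{ma} study nonparametric bandits with $\gamma=1$ under local differential privacy and obtain, up to logarithms, the exponent in our second row. Their subjects report a noisy statistic for every bin and treatment, and neither their constraint nor ours implies the other. For the mean and $\alpha=0$, that exponent also results from discretizing the covariates and using known bounds for linear bandits on a hypercube \citep{bck}. The dependence on $nm$ in the fourth row parallels density estimation under communication constraints \citep{bho}. That ties can change a minimax rate was discovered in active learning by \cite{kyz}, from whom we take the idea of a separate bound on their probability. We are not aware of earlier results on the dichotomy in the first two rows, or on the regret rates in the other three.

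Section~\ref{sec:setup} introduces the classes of policies and gives the impossibility result. Section~\ref{sec:policy} describes an elimination policy, bounds its regret, and gives matching lower bounds, also for the number of suboptimal assignments. All proofs are in the appendices.

\section{The setup and an impossibility result}\label{sec:setup}

Subject $t=1,\dots,n$ has covariates $X_t\in[0,1]^d$ and a potential outcome $Y_{i,t}\in[a,b]$ for each treatment $i\in\I=\{1,\dots,K\}$, $K\ge2$. Subjects are i.i.d. We write $\P_X$ for the law of $X_t$ and $F^i_x$ for the cdf of $Y_{i,t}$ given $X_t=x$. Let $D_{cdf}$ be the set of cdfs of distributions on $[a,b]$, and let $\D\subseteq D_{cdf}$. We maintain Assumptions 2.2 and 2.3 of KPV throughout.

\begin{assumption}\label{as:T}
The functional $\T:D_{cdf}\to\R$ satisfies $|\T(F)-\T(G)|\le C\|F-G\|_\infty$ for all $F\in\D$ and $G\in D_{cdf}$. Its value at an empirical cdf is a Borel function of the sample.
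\end{assumption}

Put $f_i(x)=\T(F^i_x)$ and $g_i(x)=\max_jf_j(x)-f_i(x)$. Fix $\gamma\in(0,1]$, $L>0$, $\alpha\in[0,1)$, $C_0\ge1$ and $0<\underline c\le1\le\overline c$. For $\tau\in[0,1]$, let $\mathcal P_\tau$ consist of the joint distributions such that:
\begin{enumerate}
\item[(P1)] $\P_X$ has a Lebesgue density with values in $[\underline c,\overline c]$;
\item[(P2)] $F^i_x\in\D$ and $\|F^i_x-F^i_{x'}\|_\infty\le L\|x-x'\|^\gamma$ for all $i,x,x'$;
\item[(P3)] $\P_X(x: 0<g_i(x)\le\delta\text{ for some }i)\le C_0\delta^\alpha$ for all $\delta>0$;
\item[(P4)] $\P_X(x: g_i(x)=0\text{ for more than one }i)\le\tau$.
\end{enumerate}
Condition (P3) is the margin condition, and is void for $\alpha=0$. KPV do not restrict ties, so their class is $\mathcal P_1$. In $\mathcal P_0$ the best treatment is almost surely unique.

We now restrict what a policy remembers. Let $U_1,U_2,\dots$ be i.i.d.\ uniform randomizations, independent of the subjects. Subject $t$ receives a treatment $A_t$, produces the outcome $\tilde Y_t=Y_{A_t,t}$, and is given a label $W_t$, where
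\[
A_t=\pi_t(X_t,Z_{t-1},U_t),\qquad W_t=\ell_t(X_t,\tilde Y_t,Z_{t-1},U_t),\qquad Z_t=(\tilde Y_s,W_s,U_s)_{s\le t}.
\]
The Borel maps $\pi_t$ and $\ell_t$ may depend on $n$. We call $Z_t$ the \emph{record}. The current covariate vector is thus fully available for the assignment, but is not itself recorded. We consider two kinds of classes.
\begin{itemize}
\item $\Pi_m$ consists of the policies whose labels take values in $\{1,\dots,m\}$. A policy in $\Pi_1$ learns from outcomes alone.
\item Let $\mathcal B_k$ be the partition of $[0,1]^d$ into $2^{kd}$ dyadic cubes of side $2^{-k}$. For $q=2^{ld}$, $l\ge0$, the class $\Pi_q^{\rm grid}$ consists of the policies whose label is the pair formed by $A_t$ and the cube of $\mathcal B_l$ containing $X_t$. A policy in $\Pi_1^{\rm grid}$ learns from treatments and outcomes.
\end{itemize}
Since labels can be disregarded, $\Pi_1\subseteq\Pi^{\rm grid}_q\subseteq\Pi_{Kq}$. The regret and the number of suboptimal assignments are
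\[
R_n=\sum_{t=1}^n g_{A_t}(X_t),\qquad S_n=\sum_{t=1}^n\one\{g_{A_t}(X_t)>0\}.
\]
The letter $c$ denotes positive constants. These, and the meaning of ``$C_0$ large enough,'' may depend on $\T$, $\D$, $K$, $d$ and the parameters fixed above, but never on $n$, $m$, $q$ or $\tau$.

The policies covered by Theorem 2.7 of KPV are those members of $\Pi_1$ for which $\pi_t$ does not depend on $X_t$. Whether linear regret extends to all of $\Pi_1$ is decided by the following property.

\begin{definition}
$\T$ is of \emph{expected utility type} on $\D$ if $\T(F)=\phi(\int u\,dF)$ for all $F\in\D$, where $u:[a,b]\to\R$ has bounded variation and $\phi$ is nondecreasing and Lipschitz.
\end{definition}

Examples are the mean, the headcount ratio with a fixed poverty line, and, for $a>0$, Atkinson's equally distributed equivalent.

\begin{theorem}\label{thm:linear}
Let $K=2$ and $L\ge2$. Suppose that $\D$ is convex and that $\T$ is not of expected utility type on $\D$. If $C_0$ is large enough, there are $\P^+,\P^-\in\mathcal P_0$, both with uniformly distributed covariates, such that
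\[
\E^+[R_n]+\E^-[R_n]\ge cn\qquad\text{for every policy in }\Pi_1\text{ and every }n.
\]
\end{theorem}

The two distributions depend neither on $n$ nor on the policy. Theorem~\ref{thm:upper}(iii) below gives the converse. The reason for the failure is that a rule $\pi$ produces outcomes with cdf
\begin{equation}\label{eq:mixture}
\int F^1_x\,d\P_X(x)+\int_{\{\pi=2\}}(F^2_x-F^1_x)\,d\P_X(x).
\end{equation}
Varying the rule reveals the difference $F^2_x-F^1_x$ at every $x$, but only the average of the baseline $F^1_x$. Unless $\T$ is of expected utility type, the same difference is an improvement at one baseline and a deterioration at another.

\begin{remark}[The median]
Let $d=1$, let $\D$ be the cdfs on $[0,1]$ with a density of at least $1/2$, and let $\T$ be the (lower) median. Put
\[
F^1_x(y)=y+\tfrac12(x-\tfrac12)y(1-y),\qquad F^2_x(y)=F^1_x(y)+\tfrac14y(1-y)(1-2y).
\]
Treatment 1 has the larger median for $x>1/2$, and treatment 2 for $x<1/2$. Replacing $x$ by $1-x$ reverses almost every optimal assignment. With uniform covariates it leaves \eqref{eq:mixture} unchanged for every rule.
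\end{remark}

\begin{remark}[Rank-dependent functionals]
Let $[a,b]=[0,1]$, $\D=D_{cdf}$ and $\T(F)=\int_0^1\psi(1-F(y))\,dy$, with $\psi$ Lipschitz and piecewise continuously differentiable. On distributions supported by $\{0,\frac12,1\}$, $\T$ equals $(\psi(p_1)+\psi(p_2))/2$, where $p_1\ge p_2$ are the two tail probabilities. If $\T$ is of expected utility type, the vectors $(\psi'(p_1),\psi'(p_2))$ lie on one line through the origin. Letting $p_1$ and $p_2$ approach each other shows that $\psi'$ must be constant. So Theorem~\ref{thm:linear} applies to trimmed means, expected shortfall and Gini welfare.
\end{remark}

\section{An elimination policy with restricted records}\label{sec:policy}

The policy eliminates treatments on successively finer cubes, as in \cite{pr}. What changes is how a cube is evaluated when the record does not say who was in it.

Put $\Delta_k=2^{-k\gamma}$. In phase $k$, each $B\in\mathcal B_k$ has a set $\I_k(B)$ of active treatments. We call $B$ \emph{undecided} if this set has at least two elements, and write $N_k$ for the number of undecided cubes.

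\begin{quote}
\textbf{Policy 1.} Set $\I_0([0,1]^d)=\I$. For $k=0,1,\dots$, until all subjects are treated:
\begin{enumerate}
\item Treat the next $n_k$ subjects according to the chosen design below. This gives a score $\hat v_i(B)$ for each undecided $B$ and each $i\in\I_k(B)$.
\item In each undecided $B$, delete every $i$ with $\hat v_i(B)<\max_{j\in\I_k(B)}\hat v_j(B)-\kappa\Delta_k$.
\item Let each cube of $\mathcal B_{k+1}$ inherit the remaining treatments of its parent.
\end{enumerate}
\end{quote}
Each design specifies a nominal length $\bar n_k$, from which we define
\[
\delta_k=\min(1,\bar n_k/n),\qquad\lambda_k=\log(4K/\delta_k).
\]
An estimated cdf that the rules below leave undefined is set to the point mass at $a$.

\medskip\noindent\textbf{Design A ($m\ge2$ labels).} Divide the undecided cubes into $b_k=1+\lfloor N_k/(m-1)\rfloor$ batches of at most $m-1$ cubes, and put $\bar n_k=b_k2^{kd}\Delta_k^{-2}$. Devote $r_k=\lceil2\underline c^{-1}2^{kd}\Delta_k^{-2}\lambda_k\rceil$ consecutive subjects to each pair of a batch and a treatment $i$, so that $n_k=Kb_kr_k$. Such a subject receives $i$ if it is active in her cube, and the smallest active treatment otherwise. Her label is the position of her cube in the batch, or $m$ if it is not in the batch. The score $\hat v_i(B)$ is $\T$ evaluated at the empirical cdf of the outcomes in this run that carry the label of $B$.

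\medskip\noindent\textbf{Design B (treatments and a grid of $q=2^{ld}$ cubes).} Put
\[
\bar n_k=(1+2^{kd}/q)2^{kd}\Delta_k^{-2},\qquad n_k=\lceil128K^2\overline c\,\underline c^{-2}\bar n_k\lambda_k\rceil.
\]
For each subject, use $U_t$ to draw independent $\xi_t(B)$, $B\in\mathcal B_k$, with $\xi_t(B)$ uniform on $\I_k(B)$. Assign $\xi_t(B)$ if $X_t\in B$. To score $i$ in $B$, let $Q$ be the cube of $\mathcal B_{\min(k,l)}$ containing $B$, let $s=|\I_k(B)|$, and put
\[
\omega_t=s\one\{\xi_t(B)=i\}-1,\qquad\hat M(y)=\sum_t\omega_t\one\{X_t\in Q,\ A_t=i,\ \tilde Y_t\le y\}.
\]
The sum runs over the phase and can be computed from the record. If $\hat M(b)>0$, let $\hat F(y)=\min\{1,\sup_{z\le y}\hat M(z)/\hat M(b)\}$. The score is $\T(\hat F)$.\footnote{As $\hat M$ is integer-valued, $\hat F$ is the empirical cdf of $\hat M(b)$ observed outcomes, taken with repetition. The score is therefore measurable by Assumption~\ref{as:T}.}

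\medskip\noindent\textbf{Design C (outcomes only).} Let $\T(F)=\phi(\int u\,dF)$ on $\D$. After an affine change of $u$, we may assume that $\phi$ is $1$-Lipschitz and $u(a)=0$. Assign as in Design B with $q=1$, and use the score $\hat v_i(B)=2^{kd}n_k^{-1}\sum_t\omega_tu(\tilde Y_t)$.

\medskip
In Designs A and B we take $\kappa=2C(1+\overline cLd^{\gamma/2})$. In Design C we replace $C$ in this formula by the total variation $V$ of $u$.

Design B has an econometric reading. Each cube has its own instrument $\xi_t(B)$, whose compliers are exactly the subjects in $B$. The ratio $\hat M/\hat M(b)$ then estimates a complier distribution in the manner of \cite{ir} and \cite{abadie}. All instruments vary at once, as in the simultaneous perturbation method of \cite{spall}. Design C does not observe the treatment, and has only the reduced form to work with.

\subsection{Upper bounds on the maximal expected regret}

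Define
\begin{equation}\label{eq:rho}
\rho_n(m,\tau)=\max\Big\{n^{-\frac{\gamma}{2\gamma+d}},\ (nm)^{-\frac{\gamma}{2\gamma+2d-\alpha\gamma}},\ \Big(\frac{\tau}{nm}\Big)^{\frac{\gamma}{2\gamma+2d}}\Big\}.
\end{equation}
For $\tau=1$ the middle term is redundant, and for $\tau=0$ the last one is.

\begin{theorem}\label{thm:upper}
For every $n$ and every $\tau\in[0,1]$, Policy 1 satisfies
\[
\sup_{\mathcal P_\tau}\E[R_n]\le cn\rho^{1+\alpha}\qquad\text{and}\qquad\sup_{\mathcal P_\tau}\E[S_n]\le cn\rho^{\alpha}
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] Design A, which gives a policy in $\Pi_m$, with $m\ge2$ and $\rho=\rho_n(m,\tau)$;
\item[(ii)] Design B, which gives a policy in $\Pi_q^{\rm grid}$, with $\rho=\rho_n(q,1)$;
\item[(iii)] Design C, which gives a policy in $\Pi_1$, with $\T$ of expected utility type on $\D$ and $\rho=\rho_n(1,1)=n^{-\gamma/(2\gamma+2d)}$.
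\end{enumerate}
\end{theorem}

The policy does not use $\alpha$, $C_0$ or $\tau$. It needs the bounds $\underline c$ and $\overline c$, but not $\P_X$ itself. For large $m$, part (i) gives the bound in Theorem 3.7 of KPV without its logarithmic factor and without convexity of $\D$. For the mean, a bound free of logarithms in $n$ is due to \cite{pr}.

\subsection{Lower bounds and optimality properties}

The lower bounds need only a weaker form of Assumption 2.4 in KPV.

\begin{theorem}\label{thm:lower}
Let $K=2$ and $L\ge2$. Suppose that $\D$ contains a line segment on which $\T$ is not constant, and let $C_0$ be large enough. Then, for every $n$ and every $\tau\in[0,1]$,
\[
\sup_{\mathcal P_\tau}\E[R_n]\ge cn\rho^{1+\alpha}\qquad\text{and}\qquad\sup_{\mathcal P_\tau}\E[S_n]\ge cn\rho^{\alpha}
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] for every policy in $\Pi_m$, with $\rho=\rho_n(m,\tau)$;
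\item[(ii)] for every policy in $\Pi_q^{\rm grid}$, with $\rho=\rho_n(q,1)$.
\end{enumerate}
The bounds remain true if the covariates are known to be uniformly distributed.
\end{theorem}

Part (i) follows the approach of \cite{bho} and \cite{acst}: the information that one label carries, summed over all cubes, is at most proportional to $m$. As in \cite{kyz}, the difficult cubes are hidden among tied ones. Part (ii) needs a further argument, because it holds even for $\tau=0$. A policy could use the recorded treatment as a label, by reserving treatment 2 for a few undecided cubes. We show that any information gained in this way must be paid for with suboptimal assignments elsewhere.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}, the minimax expected regret over $\mathcal P_\tau$ has the following properties.
\begin{enumerate}
\item[(a)] Let $\D$ be convex. For $\Pi_1$, it is of order $n^{1-\gamma(1+\alpha)/(2\gamma+2d)}$ if $\T$ is of expected utility type on $\D$, and of order $n$ otherwise. For $\Pi_1^{\rm grid}$, it is of the former order in both cases.
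\item[(b)] For $\Pi_{m_n}$ with $m_n\ge2$, it is $O(n\rho_*^{1+\alpha})$ if and only if
\[
\max\big\{\tau n^{\frac d{2\gamma+d}},\ n^{\frac{d-\alpha\gamma}{2\gamma+d}}\big\}=O(m_n).
\]
\item[(c)] Let $\tau=0$. For $\Pi_2$, it is of order $n^{1-\gamma(1+\alpha)/(2\gamma+2d-\alpha\gamma)}$. For $\Pi^{\rm grid}_{q_n}$, it is at most of this order if and only if $n^{\alpha\gamma/(2\gamma+2d-\alpha\gamma)}=O(q_n)$.
\end{enumerate}
\end{corollary}

The F-UCB policy of KPV belongs to $\Pi_m$ with $m=\lceil n^{1/(2\gamma+d)}\rceil^d$. By (b), this number of groups has the smallest possible order on their class $\mathcal P_1$. On $\mathcal P_0$ it can be reduced by the factor $n^{\alpha\gamma/(2\gamma+d)}$, and by no more.

\section{Conclusion}

The impossibility of learning without covariates extends to all policies that record only outcomes precisely when the target is not of expected utility type. For no Lipschitz target does it extend to policies that also record the treatment. Beyond that point, \eqref{eq:rho} gives the exact trade-off between regret and the number of recorded groups. We have treated $K$ as fixed and $\gamma$ as known. The optimal dependence on $K$, and a version of the dichotomy for non-convex $\D$, remain open.

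\appendix

\section{Auxiliary results}

We use the Dvoretzky--Kiefer--Wolfowitz inequality in the form of \cite{massart}: the empirical cdf $\hat F$ of $N$ independent draws from $F$ satisfies $\P(\|\hat F-F\|_\infty>z)\le2e^{-2Nz^2}$. We also use the relations $2\mathsf{TV}^2\le\mathsf{KL}\le\chi^2$ between total variation distance, Kullback--Leibler divergence and $\chi^2$-divergence \citep[Section 2.4]{tsy}. Lebesgue measure is denoted by $\vol$.

\begin{lemma}\label{lem:dkw}
Let $N$ be binomial with parameters $r$ and $p$. Given $N\ge1$, let $\hat F$ be the empirical cdf of $N$ independent draws from $F$. Then, for $z\in(0,1]$,
\[
\P(N=0\text{ or }\|\hat F-F\|_\infty>z)\le2\exp(-rpz^2/2).
\]
\end{lemma}

\begin{proof}
The probability is at most $2\E e^{-Nz^2}\le2\exp(-rp(1-e^{-z^2}))$, and $1-e^{-z^2}\ge z^2/2$.
\end{proof}

A \emph{polytope} is the convex hull $\Q$ of finitely many elements of $\D$. If $\D$ is convex, then $\T$ is Lipschitz on $\Q$. By Rademacher's theorem, $\T|_\Q$ then has a derivative $\T'_G$ at almost every point $G$ of the relative interior of $\Q$. This is a linear form on $\operatorname{span}(\Q-\Q)$ with $|\T'_G(D)|\le C\|D\|_\infty$. It is the local utility of \cite{machina}. The next lemma is a relative of the mixture space theorem of \cite{hm} that allows $\T$ to have flat parts.

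\begin{lemma}\label{lem:eu}
Suppose that $\D$ is convex and that $\T$ is not of expected utility type on $\D$. Then there are a polytope $\Q$, relative interior points $G_1,G_2$ at which $\T|_\Q$ is differentiable, and $D\in\operatorname{span}(\Q-\Q)$, such that $\T'_{G_1}(D)>0>\T'_{G_2}(D)$.
\end{lemma}

\begin{proof}
We assume that no such objects exist and show that $\T$ is of expected utility type. This is clear if $\T$ is constant on $\D$. Otherwise fix $H_1,H_2\in\D$ with $c_0:=\T(H_1)-\T(H_2)>0$, and consider only polytopes containing both.

Two nonzero linear forms that are not positive multiples of each other take opposite strict signs at some vector. Hence, for each $\Q$, there is a nonzero form $\Lambda_\Q$ with $\T'_G=\mu(G)\Lambda_\Q$ and $\mu(G)\ge0$ wherever the derivative exists. Let $\mu^*=\sup\mu<\infty$. By Fubini's theorem, for almost every pair $(F,F')\in\Q^2$ the derivative exists almost everywhere on the segment between them. Integrating along the segment gives
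\begin{equation}\label{eq:mvt}
\T(F)-\T(F')=\bar\mu\,\Lambda_\Q(F-F')\qquad\text{for some }\bar\mu\in[0,\mu^*].
\end{equation}
By continuity, \eqref{eq:mvt} holds for all pairs. In particular $\Lambda_\Q(H_1-H_2)>0$, and we normalize this number to $1$. Then $\mu(G)=\T'_G(H_1-H_2)\le C$, and \eqref{eq:mvt} gives $\mu^*\ge c_0$. Consequently
\[
\mu^*\le C,\qquad|\Lambda_\Q(D)|\le(C/c_0)\|D\|_\infty .
\]

Let $\Q\subseteq\Q'$, and let $D\in\operatorname{span}(\Q-\Q)$ satisfy $\Lambda_{\Q'}(D)=0$. By \eqref{eq:mvt}, $\T$ is constant on segments of $\Q$ with direction $D$, so $\Lambda_\Q(D)=0$. Together with the normalization, this shows that $\Lambda_{\Q'}$ extends $\Lambda_\Q$. Any two polytopes lie in a third, so these forms define one linear form $\Lambda$ on $\operatorname{span}(\D-\D)$, of norm at most $C/c_0$. By the Hahn--Banach theorem, extend it with the same norm to all bounded functions on $\R$.

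Put $u(z)=\Lambda(\one_{[z,\infty)})$. For $z_0<\dots<z_N$ and suitable signs,
\[
\sum_j|u(z_{j-1})-u(z_j)|=\Lambda\Big(\sum_j\pm\one_{[z_{j-1},z_j)}\Big)\le C/c_0 .
\]
So $u$ has bounded variation, and is therefore bounded and Borel. The identity $\Lambda(F)=\int u\,dF$ holds for empirical cdfs by linearity. It extends to every $F\in D_{cdf}$ by the Glivenko--Cantelli theorem and the strong law of large numbers. Finally, \eqref{eq:mvt} shows that on $\D$ the functional $\T$ is a nondecreasing, $C$-Lipschitz function of $\Lambda$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:setup}}

\subsection{Proof of Theorem~\ref{thm:linear}}

\textbf{Step 1: Four distributions.} Take $\Q,G_1,G_2,D$ from Lemma~\ref{lem:eu}. After shrinking $D$, the points $G_1+D$ and $G_2-D$ lie in the relative interior of $\Q$, and $\T(G_1+D)>\T(G_1)$, $\T(G_2-D)>\T(G_2)$. Put $E=G_2-G_1-D$. Then the pair $(F_1,F_2)=(G_1,G_2)$ satisfies
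\begin{equation}\label{eq:four}
F_1,\ F_2,\ F_1+E,\ F_2-E\in\Q,\qquad\T(F_2-E)>\T(F_1),\qquad\T(F_1+E)>\T(F_2),
\end{equation}
and so does every nearby pair in $\Q^2$.

\medskip\noindent\textbf{Step 2: A perturbation that removes ties.} Let $\vartheta_1,\vartheta_2$ be independent and uniform on $[0,\vartheta_0]$. Let $F_1$ be the first point of the ray $G_1+sD$, $s\ge0$, at which $\T$ equals $\T(G_1)+\vartheta_1$. Let $F_2$ be the first point of the ray $G_2-sD$ at which $\T$ equals $\T(G_2)+\vartheta_2$. Both directional derivatives are positive, so for small $\vartheta_0$ these points exist and satisfy \eqref{eq:four}.

Put $\alpha'=(1+\alpha)/2<1$. Then $\sup_y\E|\vartheta_1-y|^{-\alpha'}<\infty$. By independence and Fubini's theorem,
\[
C_1:=\int_0^1\Big(|\T(F_2-zE)-\T(F_1)|^{-\alpha'}+|\T(F_1+zE)-\T(F_2)|^{-\alpha'}\Big)dz
\]
has finite expectation. Fix a realization with $C_1<\infty$.

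\medskip\noindent\textbf{Step 3: The two joint distributions.} For $z\in[-1,1]$, let
\[
\Phi^1_z=F_1+\max(z,0)E,\qquad\Phi^2_z=F_2-\max(-z,0)E,\qquad\chi(z)=\T(\Phi^2_z)-\T(\Phi^1_z).
\]
Under $\P^\pm$, let $X_t$ be uniform and let the potential outcomes be conditionally independent with $F^i_x=\Phi^i_{\pm(2x_1-1)}$. These cdfs lie in $\Q$. As $\|E\|_\infty\le1$, (P2) holds with $L=2$. By Markov's inequality, $|f_2-f_1|\le\delta$ has probability at most $C_1\delta^{\alpha'}$. Hence $\P^\pm\in\mathcal P_0$ if $C_0\ge C_1$.

The difference $\Phi^2_z-\Phi^1_z=F_2-F_1-|z|E$ is even in $z$, and $\int F^1_x\,dx$ is the same under $\P^+$ and $\P^-$. So \eqref{eq:mixture} is the same under both, for every rule. By induction on $t$, the pair $(Z_{t-1},U_t)$ of a policy in $\Pi_1$ has the same law under both, and hence so does $(X_t,A_t)$.

By \eqref{eq:four}, $\chi(-1)>0>\chi(1)$. Choose $\eps\in(0,1)$ such that $\chi(-z)\ge\eps$ and $\chi(z)\le-\eps$ for $z\in[1-\eps,1]$. On the set $\{|2x_1-1|\ge1-\eps\}$, which has probability $\eps$, each treatment loses at least $\eps$ under one of the two distributions. Therefore $\E^+[R_n]+\E^-[R_n]\ge\eps^2n$. \qed

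\section{Proofs of results in Section~\ref{sec:policy}}

The number $\rho=\rho_n(m,\tau)\in(0,1]$ satisfies
\begin{equation}\label{eq:balance}
n\rho^{2+d/\gamma}\ge1,\qquad nm\rho^{2+2d/\gamma-\alpha}\ge1,\qquad nm\rho^{2+2d/\gamma}\ge\tau,
\end{equation}
with equality in at least one place. All three exponents are at least $3$.

\subsection{Proof of Theorem~\ref{thm:upper}}

For the analysis, let the policy continue on an infinite sequence of subjects. The length and the rules of a phase are known when it starts. Given the past, the subjects and randomizations of that phase are therefore i.i.d.

Let $F^i_B$ be the cdf of $Y_{i,t}$ given $X_t\in B$. By (P2),
\begin{equation}\label{eq:bias}
\|F^i_B-F^i_x\|_\infty\le Ld^{\gamma/2}\Delta_k\qquad\text{for }x\in B\in\mathcal B_k.
\end{equation}
In Designs A and B put $v_i=f_i$ and $p_B=1$. In Design C put $v_i(x)=\int u\,dF^i_x$ and $p_B=2^{kd}\P_X(B)$. In all cases $p_B\in[\underline c,\overline c]$ and $g_j\le\max_iv_i-v_j$. Say that $B\in\mathcal B_k$ \emph{fails} if it is undecided and violates
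\begin{equation}\label{eq:good}
\big|\hat v_i(B)-\hat v_j(B)-p_B(v_i(x)-v_j(x))\big|\le\kappa\Delta_k\qquad\text{for all }i,j\in\I_k(B),\ x\in B.
\end{equation}

\noindent\textbf{Step 1: Given the earlier phases, $B$ fails with probability at most $\delta_k$.} Fix an undecided $B$ and $i\in\I_k(B)$. For each design we exclude an event of probability at most $4e^{-\lambda_k}=\delta_k/K$, and then take the union over $i$.

\emph{Design A.} Let $\hat F$ be the empirical cdf used in the score. Lemma~\ref{lem:dkw}, with $r=r_k$, $p=\P_X(B)\ge\underline c2^{-kd}$ and $z=\Delta_k$, gives $\|\hat F-F^i_B\|_\infty\le\Delta_k$ except with probability $2e^{-\lambda_k}$. By \eqref{eq:bias} and Assumption~\ref{as:T}, applied at $F^i_x\in\D$, we get $|\hat v_i(B)-f_i(x)|\le\kappa\Delta_k/2$ on $B$. If this holds for all active $i$, so does \eqref{eq:good}.

\emph{Design B.} Condition on which subjects of the phase fall into $Q$, and let $N$ be their number. If $X_t\in Q\setminus B$, then $\omega_t$ has mean zero and is independent of $(A_t,\tilde Y_t)$. If $X_t\in B$, then $A_t=i$ has probability $1/s$ and implies $\omega_t=s-1$. Each of the $N$ terms of $\hat M(y)$ therefore has mean $p_0F^i_B(y)$, where
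\[
p_0=\frac{s-1}s\,\frac{\P_X(B)}{\P_X(Q)}\ge\frac{\P_X(B)}{2\P_X(Q)}.
\]
For $y\le b$ we can write $\hat M/N=(s-1)\hat G_1-\hat G_2$. Here $\hat G_1$ is the empirical cdf of the variables equal to $\tilde Y_t$ on $\{A_t=i,\xi_t(B)=i\}$ and to $b+1$ elsewhere, and $\hat G_2$ is defined likewise with $\xi_t(B)\ne i$. Apply Lemma~\ref{lem:dkw} to both, with $z=p_0\Delta_k/(4K)$. This gives $N\ge1$ and $\|\hat M/N-p_0F^i_B\|_\infty\le p_0\Delta_k/4$, except with probability
\[
4\exp\Big(-\frac{n_k\P_X(B)^2\Delta_k^2}{128K^2\P_X(Q)}\Big)\le4e^{-\lambda_k}.
\]
The last inequality uses $\P_X(Q)\le\overline c2^{-kd}(1+2^{kd}/q)$. Outside the exceptional event, $\hat M(b)/N\ge3p_0/4$, and so $\|\hat M/\hat M(b)-F^i_B\|_\infty\le\Delta_k$. Neither the running supremum nor truncation at $1$ increases the distance to a cdf. We conclude as in Design A.

\emph{Design C.} By the same independence argument,
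\[
\E[\hat v_i(B)]=p_B\Big(\int u\,dF^i_B-\frac1s\sum_{j\in\I_k(B)}\int u\,dF^j_B\Big).
\]
Since $|\omega_tu(\tilde Y_t)|\le KV$, Hoeffding's inequality shows that $\hat v_i(B)$ is within $V\Delta_k$ of its mean, except with probability $2\exp(-n_k2^{-2kd}\Delta_k^2/(2K^2))\le2e^{-\lambda_k}$. Moreover $|\int u\,d(F-G)|\le V\|F-G\|_\infty$ for $F,G\in D_{cdf}$. For monotone $u$ this follows by integrating over level sets, and in general from the Jordan decomposition. Together with \eqref{eq:bias}, this gives \eqref{eq:good}.

\medskip\noindent\textbf{Step 2: Active treatments are nearly optimal.} Let $\sigma(x)\in\{0,1,\dots,\infty\}$ be the first phase in which the cube containing $x$ fails, and let $\I_k(x)$ be the active set at $x$. By Step 1, $\P(\sigma(x)=k)\le\E\delta_k$.

Let $i$ maximize $v_i(x)$. By \eqref{eq:good} and induction, $i$ survives every phase $k<\sigma(x)$. Any other survivor $j$ of such a phase has $\hat v_i-\hat v_j\le\kappa\Delta_k$, and hence $g_j(x)\le2\kappa\Delta_k/\underline c\le4\kappa\Delta_{k+1}/\underline c$. Also $g_j\le C$, and active sets only shrink. With $c_1=\max(C,4\kappa/\underline c)$ we obtain
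\begin{equation}\label{eq:active}
g_j(x)\le c_1\Delta_{\min(k,\sigma(x))}\qquad\text{for all }j\in\I_k(x).
\end{equation}

\noindent\textbf{Step 3: Regret in terms of $\E\delta_k$.} Let
\[
\psi_k(x)=c_1\Delta_k\one\{0<g_j(x)\le c_1\Delta_k\text{ for some }j\}.
\]
By (P3), $\int\psi_k\,d\P_X\le c\Delta_k^{1+\alpha}$. Let $k(t)$ be the phase of subject $t$. By \eqref{eq:active}, her loss is at most $\psi_{\min(k(t),\sigma(X_t))}(X_t)$. The function $x\mapsto\min(k(t),\sigma(x))$ is determined before time $t$, and so is independent of $X_t$. Summing over $t\le n$ gives
\[
\E[R_n]\le c\sum_{k\ge0}\Delta_k^{1+\alpha}\big(\E\min(n,n_k)+n\E\delta_k\big).
\]
In every design $n_k\le c\bar n_k\lambda_k$, so $\min(n,n_k)\le cn\delta_k\lambda_k\le cn\delta_k^{2/3}$. By Jensen's inequality,
\begin{equation}\label{eq:regsum}
\E[R_n]\le cn\sum_{k\ge0}\Delta_k^{1+\alpha}(\E\delta_k)^{2/3}.
\end{equation}

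\noindent\textbf{Step 4: If $\Delta_k\ge\rho$, then $\E\delta_k\le c(\rho/\Delta_k)^3$.} Note that $2^{kd}=\Delta_k^{-d/\gamma}$. In Designs B and C, $\bar n_k=\Delta_k^{-2-d/\gamma}+\Delta_k^{-2-2d/\gamma}/q$, and the claim follows from \eqref{eq:balance} with $m=q$ and $\tau=1$.

In Design A, let $\nu_k$ be the $\P_X$-measure of the union of the undecided cubes. Then $N_k\le2^{kd}\nu_k/\underline c$, and so
\[
\delta_k\le\frac{\Delta_k^{-2-d/\gamma}}n+\frac{2\Delta_k^{-2-2d/\gamma}\nu_k}{\underline c\,nm}.
\]
If $x$ lies in an undecided cube, then either the best treatment at $x$ is not unique, or some active $j$ has $g_j(x)>0$. By \eqref{eq:active}, (P3) and (P4),
\[
\E\nu_k\le\tau+c\Delta_k^\alpha+c\sum_{j<k}\Delta_j^\alpha\,\E\delta_j .
\]
Put $e_k=(\Delta_k/\rho)^3\E\delta_k$. Combine the last two displays with \eqref{eq:balance} and $(\Delta_j/\Delta_k)^\alpha\le\Delta_j/\rho$. For $\Delta_k\ge\rho$ this yields
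\[
e_k\le c+c\sum_{j<k}(\rho/\Delta_j)^2e_j .
\]
By induction, $e_k\le c\prod_{j<k}(1+c(\rho/\Delta_j)^2)\le c\exp(c/(1-4^{-\gamma}))$, as claimed.

\medskip\noindent\textbf{Step 5: Summation.} Insert Step 4 and $\delta_k\le1$ into \eqref{eq:regsum}. As $\alpha<1$,
\[
\E[R_n]\le cn\Big(\sum_{\Delta_k\ge\rho}\rho^2\Delta_k^{\alpha-1}+\sum_{\Delta_k<\rho}\Delta_k^{1+\alpha}\Big)\le cn\rho^{1+\alpha}.
\]
Splitting the suboptimal assignments according to whether the loss exceeds $\rho$ gives $\E[S_n]\le nC_0\rho^\alpha+\E[R_n]/\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Step 0: Preliminaries.} Along the given segment, $\T$ is Lipschitz and not constant, so it has a nonzero derivative at an interior point $H$. Hence there are a direction $D$ and $c_->0$ such that $H_v:=H+vD\in\D$ for $|v|\le1$, and
\begin{equation}\label{eq:slope}
(\T(H_v)-\T(H))/v\ge c_-\qquad\text{for }0<|v|\le1 .
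\end{equation}
Clearly $\|D\|_\infty\le1$. Since $H=(H_1+H_{-1})/2$, the law $H_v$ has an $H$-density $1+v\zeta(y)$ with $|\zeta|\le1$.

Let $h=2^{-k}$ be the largest power of $1/2$ with $\eps:=h^\gamma\le\rho/8$, so that $\eps>\rho/16$. Put $\beta=\alpha\gamma<1$, so that $h^\beta=\eps^\alpha$. Let $S^*$ count the subjects whose loss is at least $c_-\eps/8$. As $S_n\ge S^*$ and $R_n\ge c_-\eps S^*/8$, it suffices to find a prior on $\mathcal P_\tau$ with
\begin{equation}\label{eq:goal}
\bar\E[S^*]\ge2^{-d-5}nh^\beta,
\end{equation}
where $\bar\E$ averages over both prior and data.

If $\rho=\rho_*$ in part (ii), the claim follows from part (i), because $\Pi^{\rm grid}_q\subseteq\Pi_{2q}$. In part (ii) we may thus assume $nq\rho^{2+2d/\gamma}=1<n\rho^{2+d/\gamma}$. Writing $\eta=q^{-1/d}$ for the side of the grid cubes, we then have $\rho^{1/\gamma}<\eta$, and so $h<\eta/8$.

\medskip\noindent\textbf{Step 1: A family of distributions.} We choose an integer $M\ge1$ and a union $J\subseteq[0,1]$ of closed intervals whose endpoints are multiples of $h$.

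For part (i), put $w=h\lceil h^{\beta-1}\rceil\le1$, $M=\max(1,\lfloor\tau/w\rfloor)$ and $J=[0,Mw]$. Then $\vol(J)\ge\max(h^\beta,\tau/2)$, and $\vol(J)\le\tau$ if $M\ge2$.

For part (ii), put $M=1$, $j_0=\lceil\eta^{\beta-1}\rceil\le1/\eta$, $w=h\lceil(\eta/h)^{1-\beta}/4\rceil\le\eta/4$, and
\[
J=\bigcup_{j=1}^{j_0}\big[(j-\tfrac12)\eta,\ (j-\tfrac12)\eta+w\big].
\]
In both cases, for all $r>0$,
\begin{equation}\label{eq:geometry}
h^\beta/4\le\vol(J)/M\le2h^\beta,\qquad\vol\{z\in[0,1]:0<\dist(z,J)\le r\}\le4r^\beta .
\end{equation}
This is immediate in part (i). In part (ii), the first statement uses $\lceil z\rceil\le2z$ and $\lceil z/4\rceil\le z$ for $z\ge1$. The volume in the second is at most $2j_0r\le4r^\beta$ if $r\le\eta$, and at most $j_0\eta+\min(r,1)\le3r^\beta$ otherwise.

Let $\bar J=J\times[0,1]^{d-1}$, let $\mathcal H$ be the set of the $\vol(J)h^{-d}$ cubes of $\mathcal B_k$ contained in $\bar J$, and let $\Gamma$ be the union of their boundaries. For $\theta\in\{-1,0,1\}^{\mathcal H}$, define a sign $\varsigma_\theta(x)$ as follows. On $B\in\mathcal H$ it equals $\theta_B$. Outside $\bar J$ it equals $+1$ and $-1$ alternately as $x_1$ runs through the components of $[0,1]\setminus J$. Under $\P_\theta$, the covariates are uniform and the potential outcomes are conditionally independent with
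\[
F^1_x=H,\qquad F^2_x=H_{\varphi_\theta(x)},\qquad\varphi_\theta(x)=\tfrac12\varsigma_\theta(x)\dist(x,\Gamma)^\gamma\in[-\tfrac12,\tfrac12].
\]

To define the prior, divide $\mathcal H$ into blocks of $M$ cubes, which are treated independently. With probability $1/2$, a block is in its \emph{default} state: all its signs are $0$ if $M\ge2$, and its single sign is $+1$ if $M=1$. Otherwise, a uniformly chosen cube of the block receives a uniformly chosen sign $\pm1$, and the others receive $0$.

\medskip\noindent\textbf{Step 2: The prior is supported on $\mathcal P_\tau$.} If the segment from $x$ to $x'$ avoids $\Gamma$, the two points have the same sign. If it meets $\Gamma$, both are within $\|x-x'\|$ of $\Gamma$. Either way, $|\varphi_\theta(x)-\varphi_\theta(x')|\le\|x-x'\|^\gamma$, which gives (P2). By \eqref{eq:slope}, ties occur only on $\Gamma$ and on cubes with $\theta_B=0$. The latter exist only if $M\ge2$, so (P4) holds.

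If $0<|f_2(x)-f_1(x)|\le\delta$, then $\varsigma_\theta(x)\ne0$ and $\dist(x,\Gamma)\le r:=(2\delta/c_-)^{1/\gamma}$. By \eqref{eq:geometry}, the cubes with nonzero sign have total volume at most $2h^\beta$. The fraction of each within $r$ of its boundary is at most $\min(1,2dr/h)\le2d(r/h)^\beta$. Outside $\bar J$ we have $\dist(x,\Gamma)=\dist(x_1,J)$. The probability in (P3) is therefore at most $(4d+4)r^\beta$, and (P3) holds if $C_0\ge8d(2/c_-)^\alpha$.

\medskip\noindent\textbf{Step 3: The information in the record.} Given $(Z_{t-1},U_t)$, write $\pi_t(x)$ and $\ell_t(x,y)$ for the assignment and the labelling rule, and let $E_{j,y}=\{x:\ell_t(x,y)=j\}$. With respect to the product of counting measure and $H$, the pair $(W_t,\tilde Y_t)$ has conditional density
\[
p_\theta(j,y)=\int_{E_{j,y}}\big(1+\one\{\pi_t(x)=2\}\varphi_\theta(x)\zeta(y)\big)dx\ \ge\ \tfrac12\vol(E_{j,y}).
\]
For $B\in\mathcal H$, and with $0/0=0$, define
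\[
I_t(B)=\int\sum_j\frac{\vol(E_{j,y}\cap B\cap\{\pi_t=2\})^2}{\vol(E_{j,y})}\,dH(y),\qquad I(B)=\sum_{t=1}^nI_t(B).
\]
Suppose that $\theta$ and $\theta'$ differ at most at $B$. Then $|\varphi_\theta-\varphi_{\theta'}|\le\eps\one_B$, so $\chi^2(p_\theta,p_{\theta'})\le2\eps^2I_t(B)$. The randomizations have the same law under both parameters. By the chain rule for Kullback--Leibler divergence, the two laws of $Z_n$ satisfy
\begin{equation}\label{eq:tv}
\mathsf{TV}(\theta,\theta')\le\eps\,(\E_\theta I(B))^{1/2}.
\end{equation}

\noindent\textbf{Step 4: From information to mistakes.} Fix $B\in\mathcal H$ and the states of all blocks not containing $B$. Let $\theta^0$ be the parameter in which the block of $B$ is in its default state. Let $\theta^\pm$ be the parameters in which $B$ is the chosen cube of its block and has sign $\pm1$. Each of $\theta^\pm$ has conditional prior probability at least $1/(4M)$, and differs from $\theta^0$ at most at $B$.

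The points of $B$ at distance at least $h/4$ from its boundary have volume $(h/2)^d$. At these points, treatment 1 loses at least $c_-\eps/8$ under $\theta^+$, and treatment 2 does so under $\theta^-$. Let $S^*_B$ be the part of $S^*$ due to subjects in $B$. Since $X_t$ is independent of $(Z_{t-1},U_t)$,
\begin{align*}
\E_{\theta^+}S^*_B+\E_{\theta^-}S^*_B&\ge n(h/2)^d\big(1-\mathsf{TV}(\theta^+,\theta^-)\big)\\
&\ge n(h/2)^d\big(1-2\eps(\E_{\theta^0}I(B))^{1/2}\big),
\end{align*}
by \eqref{eq:tv} and the triangle inequality. The default state has probability at least $1/2$, so the average of $\E_{\theta^0}I(B)$ over the other blocks is at most $2\bar\E I(B)$. Put $\bar I=|\mathcal H|^{-1}\sum_{B\in\mathcal H}\bar\E I(B)$. Summing over $B$ and using Jensen's inequality gives
\[
\bar\E[S^*]\ge\frac{n\vol(J)}{2^{d+2}M}\Big(1-2\eps\sqrt{2\bar I}\Big).
\]
In view of \eqref{eq:geometry}, inequality \eqref{eq:goal} follows once we show
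\begin{equation}\label{eq:budget}
32\eps^2\bar I\le1 .
\end{equation}

\noindent\textbf{Step 5: Part (i).} For each $y$, the sets $E_{j,y}$ partition $[0,1]^d$. Bounding one factor in the numerator of $I_t(B)$ by $\vol(E_{j,y})$ gives $I_t(B)\le h^d$. Bounding it by $h^d$ instead gives $\sum_BI_t(B)\le mh^d$. Hence
\[
\eps^2\bar I\le\min\Big\{n\eps^{2+d/\gamma},\ \frac{nm\eps^{2+2d/\gamma}}{\max(\eps^\alpha,\tau/2)}\Big\}.
\]
One of the inequalities in \eqref{eq:balance} is an equality, and $\eps\le\rho/8$. So the right-hand side is at most $2\cdot8^{-3}$, which proves \eqref{eq:budget}.

\medskip\noindent\textbf{Step 6: Part (ii).} A label is now a pair of a grid cube $Q$ and a treatment. Only the labels $(Q,2)$ with $Q\cap\bar J\ne\emptyset$ contribute to $\sum_BI_t(B)$. With $E_Q=Q\cap\{\pi_t=2\}$, such a label contributes at most
\begin{equation}\label{eq:contribution}
h^d\,\vol(E_Q\cap\bar J)/\vol(E_Q).
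\end{equation}
If $\vol(E_Q)\ge1/(16q)$, then \eqref{eq:contribution} is at most $16qh^d\vol(Q\cap\bar J)$.

Suppose instead that $\vol(E_Q)<1/(16q)$. Consider the two slices of width $\eta/8$ at the ends of $Q$ in the direction of $x_1$. Each has volume $1/(8q)$ and distance at least $\eta/8>h$ from $\Gamma$, and they carry opposite signs. On the slice with sign $+1$, treatment 1 loses at least $c_-\eps/8$, and it is assigned on a part of volume at least $1/(16q)$. So the set $O_t=\{x:g_{\pi_t(x)}(x)\ge c_-\eps/8\}$ satisfies $\vol(Q\cap O_t)\ge1/(16q)$. In this case \eqref{eq:contribution} is at most $h^d\le16qh^d\vol(Q\cap O_t)$.

Now sum over $Q$ and $t$, and use $\bar\E\sum_t\vol(O_t)=\bar\E[S^*]$. This gives
\[
\sum_{B\in\mathcal H}\bar\E I(B)\le16qh^d\big(n\vol(J)+\bar\E[S^*]\big).
\]
If $\bar\E[S^*]\ge n\vol(J)$, then \eqref{eq:goal} holds by \eqref{eq:geometry}. Otherwise $\bar I\le32nqh^{2d}$, and
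\[
32\eps^2\bar I\le1024\,nq\eps^{2+2d/\gamma}\le1024\cdot8^{-4}<1,
\]
which is \eqref{eq:budget}. \qed

\subsection{Proof of Corollary~\ref{cor}}

Part (a) follows from Theorem~\ref{thm:linear}, the bound $R_n\le Cn$, Theorem~\ref{thm:upper}(ii) and (iii), and Theorem~\ref{thm:lower}(ii) with $\Pi_1\subseteq\Pi_1^{\rm grid}$.

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the minimax expected regret is of order $n\rho_n(m,\tau)^{1+\alpha}$ for $\Pi_m$ with $m\ge2$, and of order $n\rho_n(q,1)^{1+\alpha}$ for $\Pi^{\rm grid}_q$. Part (b) restates $\rho_n(m_n,\tau)=O(\rho_*)$. For part (c), the middle term of \eqref{eq:rho} determines the order of $\rho_n(2,0)$, because $\alpha\gamma<d$. The condition on $q_n$ restates $\rho_n(q_n,1)=O(\rho_n(2,0))$. \qed

\end{document}
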